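\documentclass[reqno]{amsart}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title[Expansions of Any Order for Sample Median]{Expansions of Any Order in Total Variation for Sample Median with Random Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60F05, 62E17, 62E20, 62G30.}
\keywords{Sample median; random sample size; Chebyshev--Edgeworth expansion; total variation; Student's $t$-distribution; Laplace distribution; Euler--Maclaurin formula.}

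\begin{abstract}
For the median of a sample whose size is negative binomial with shape parameter $r$ and success probability $1/n$, the known expansions have an error of order $n^{-\min\{r,3/2\}}$, with an extra logarithm at $r=3/2$. For sample sizes of discrete Pareto type the error is of order $n^{-3/2}$. We prove expansions of any order in both cases. They hold in total variation, for every $r>0$, and without symmetry of the parent density, which may have a corner at the median. Two new kinds of terms occur, one caused by small samples and one by samples of even size, and neither can be dispensed with. We also show that the logarithm at $r=3/2$ is present exactly when the density has a corner, and we derive Cornish--Fisher expansions.
\end{abstract}

\maketitle

\section{Introduction}

If data are gathered during a prescribed period, the statistician does not decide how many observations there will be. Counts of claims, failures or trades are typical examples. An asymptotically normal statistic computed from such a sample has, as a rule, a scale mixture of normal laws as its limit, see \citet{GK96}. Student and Laplace limits of this kind are studied in \citet{BK05,BK08}.

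Let $X_1,X_2,\ldots$ be independent observations with distribution function $F_X(x-\theta)$ and density $p_X(x-\theta)$. Let the sample size $N_n\in\NN=\{1,2,\ldots\}$ be independent of them and grow like a sequence $g_n\to\infty$. The sample median $M_m$ of $X_1,\ldots,X_m$ is the middle order statistic if $m$ is odd, and the average of the two middle ones if $m$ is even. With $p_0=p_X(0)$, $m^*=2[m/2]$ and a fixed $\gamma\in\RR$ we put
\begin{equation}\label{stat}
Z_m=2p_0\sqrt{m^*}\,(M_m-\theta),\qquad T_n=(g_n/N_n)^{\gamma}Z_{N_n},
\end{equation}
and denote the distribution functions of $Z_m$ and $T_n$ by $F_m$ and $P_n$.

For non-random sample size, \citet{Re76} obtained expansions of any order, uniformly over Borel sets, for a single central order statistic. This covers odd $m$. \citet{Bu97} treated both parities for symmetric densities, with remainder $\OO(m^{-3/2})$. A theorem which transfers expansions to random sample sizes is due to \citet{BGK13}. Second order versions were developed by \citet{CMU20}, see also \citet{CU23}. For geometric random sums, higher order expansions were found by \citet{BG07} by means of renewal theory, which relies on the additive structure of the statistic.

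The closest earlier work is \citet{CUB22}, to which we refer by the numbering of the arXiv version. There $p_X$ is symmetric, $p_0>0$, and $p_X$ has three bounded continuous derivatives on an interval $(0,x_0)$. For $\gamma=1/2$ and the negative binomial size \eqref{NB} below, their Theorem~4.3 states that
\begin{equation}\label{old}
\Delta_n:=\sup\nolimits_x|P_n(x)-S_{2r;2}(x;n)|\le C\begin{cases}n^{-\min\{r,3/2\}},&r\ne3/2,\\ n^{-3/2}\ln n,&r=3/2,\end{cases}
\end{equation}
where $S_{2r;2}$ is Student's distribution function with at most two correction terms, see \eqref{S2}. Their Theorem~5.3 gives the rate $n^{-3/2}$ for the Pareto type size \eqref{Par}. The journal version adds further scaling factors, again at second order. We are not aware of an expansion for $P_n$ with a smaller remainder. The transfer method pays for the remainder of $F_m$ with a negative moment of $N_n$, which is at least $\PP(N_n=1)=n^{-r}$. So a longer expansion of $F_m$ alone does not lead past $n^{-r}$.

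We use the following condition, where $\kappa>0$ is a real number.

\smallskip\noindent
{\bf Assumption A($\kappa$):} {\it $F_X(0)=1/2$, $p_0>0$, and there are numbers $p_i^+$, $p_i^-$ with}
$$p_X(x)=p_0+\sum\nolimits_{1\le i<\kappa}p_i^{\pm}x^i/i!+\OO(|x|^\kappa)\quad\mbox{as}\quad x\to0\pm .$$

The hypothesis of \eqref{old} implies A(3). Normal, Student, uniform, triangular and Laplace densities satisfy A($\kappa$) for all $\kappa$, and so do skew densities such as a gamma density centered at its median. We write
\begin{equation}\label{bi}
b_i^\pm=\frac{p_i^\pm}{(i+1)!\,2^i\,p_0^{i+1}}\quad(1\le i<\kappa),\qquad b_i^\pm=0\quad(i\ge\kappa),
\end{equation}
and, for symmetric densities, $p_i=p_i^+$ and $b_i=b_i^+$.

Our main result, Theorem~\ref{thNB}, says that for all $r>0$, $\kappa>0$ and $\gamma\in\RR$
$$P_n(x)=\sum_{0\le k<\kappa}\frac{G_k(x)+K_k(x\sqrt{g_n})}{g_n^{k/2}}+\sum_{0\le j<\kappa/2-r}\frac{\Psi_{j,n}(xg_n^{-\gamma})}{g_n^{r+j}}+\OO(n^{-\kappa/2})$$
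in total variation. The remainder has an additional factor $\ln n$ if $\kappa/2-r\in\NN_0=\NN\cup\{0\}$. The $G_k$ are terms of Chebyshev--Edgeworth type. The $K_k$ come from even samples when the two one-sided expansions of $p_X$ differ, and the $\Psi_{j,n}$ come from small samples. Already under the hypothesis of \eqref{old}, this reduces the error for geometric sample size from $n^{-1}$ to $n^{-3/2}$, see Corollary~\ref{corNB}.

Section 2 treats non-random sample size and Section 3 contains the transfer theorem. Negative binomial sizes, together with lower bounds, are the subject of Section 4, and Pareto type sizes that of Section 5. Quantiles are considered in Section 6. Constants $C,c>0$ may change from line to line and never depend on $m$, $n$ or $x$.

\section{Non-Asymptotic Expansions of Any Order for Sample Median}

Let $\mathcal V$ be the Banach space of right-continuous functions of bounded variation on $\RR$ which vanish at $-\infty$, with the total variation as norm $\|\cdot\|$. Then $\sup|f|\le\|f\|$ and $\|f(a\,\cdot)\|=\|f\|$ for $a>0$. Norms always refer to the variable $x$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We denote by $\mathcal F$, respectively $\mathcal L$, the class of absolutely continuous $f\in\mathcal V$ such that on each of the two half-lines $f'(x)$ is a polynomial times $\varphi(x)$, respectively times $e^{-|x|}$. The parity of $m$ is denoted by $\iota\in\{0,1\}$.

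\begin{proposition}\label{pfix}
Let Assumption A($\kappa$) hold. There are $f_{k,\iota}\in\mathcal F$ and $\ell_{k,\iota}\in\mathcal L$, depending only on the numbers \eqref{bi}, with $f_{0,\iota}=\Phi$, such that for all $m\in\NN$
\begin{equation}\label{loc}
F_m(x)=\sum_{0\le k<\kappa}\frac{f_{k,\iota}(x)}{m^{k/2}}+\sum_{0\le k<\kappa+1}\frac{\ell_{k,\iota}(x\sqrt m)}{m^{k/2}}+\int_{-\infty}^x\rho_m(z)\,dz+\tilde\rho_m(x),
\end{equation}
where $|\rho_m(z)|\le Cm^{-\kappa/2}e^{-cz^2}$ and $\|\tilde\rho_m\|\le Cm^{-(\kappa+1)/2}$. In particular,
\begin{equation}\label{fix}
\Big\|F_m(x)-\sum\nolimits_{0\le k<\kappa}m^{-k/2}\big(f_{k,\iota}(x)+\ell_{k,\iota}(x\sqrt m)\big)\Big\|\le Cm^{-\kappa/2}.
\end{equation}
We have $\ell_{k,\iota}=0$ unless $\iota=0$ and $k\ge3$ is odd, and
\begin{equation}\label{l3}
\ell_{3,0}'(x)=(b_1^+-b_1^-)\,\varphi(0)\,e^{-|x|}.
\end{equation}
If $b_i^+=b_i^-$ for all $i$, then all $\ell_{k,\iota}$ vanish.
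\end{proposition}

\noindent{\bf Remarks: 1.} For odd $m$ this is essentially the result of \citet{Re76}. The terms $\ell_{k,0}$ arise when the two middle order statistics lie on different sides of $\theta$. They begin at the order of the remainder in \citet{Bu97}.

{\bf 2.} The proposition also holds, with other $f_{k,1}$, if $m^*$ is replaced by $m$ in \eqref{stat}.

\begin{proof}[Proof of Proposition \ref{pfix}]
We may assume that $m$ is large and, after passing to $2p_0(X_i-\theta)$, that $\theta=0$ and $2p_0=1$. Put
$$u=2F_X-1,\qquad u_\pm(t)=t+\sum\nolimits_{1\le i<\kappa}b_i^\pm t^{i+1},\qquad \bar u(t)=u_\pm(t)\ \mbox{ for }\pm t\ge0 .$$
Then $|u'(t)-\bar u'(t)|\le C|t|^\kappa$ near zero, where $u'=2p_X$.

Let $m=2j+2$, and write the two middle order statistics as $t-v$ and $t+v$, so that $t=M_m$. For functions $u_1,u_2$ define
\begin{align*}
S[u_1,u_2]&=u_2(t+v)-u_1(t-v)+u_1(t-v)\,u_2(t+v),\\
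W[u_1,u_2]&=(1-S[u_1,u_2])^j\,u_1'(t-v)\,u_2'(t+v).
\end{align*}
Since $1-S[u,u]=4F_X(t-v)(1-F_X(t+v))$, the pair $(t,v)$ has the density $d_mW[u,u]$ on $v>0$, with $d_m=m!/(2\cdot4^j\,j!^2)$. By Stirling's series, $d_m/(\varphi(0)m^{3/2})$ has an asymptotic expansion in powers of $1/m$ with leading term~1.

{\it Step 1: localization.} Let $\Omega=\{|t|\le\delta,\ 0<v\le\delta\}$ and $\zeta=v+t^2$. For each of $u_1=u_2\in\{u,\bar u,u_+,u_-\}$, the ratio $S/(2v+t^2)$ tends to 1 uniformly on $\Omega$ as $\delta\to0$. We fix $\delta<1$ so small that $\zeta/2\le S\le1/2$ and $|W|\le Ce^{-cm\zeta}$ on $\Omega$ in these four cases. If $(t,v)\notin\Omega$, then a middle order statistic lies outside $[-\delta,\delta]$. By Hoeffding's inequality this has probability at most $Ce^{-cm}$, and we include this part of the law in $\tilde\rho_m$.

{\it Step 2: replacing $u$ by $\bar u$.} On $\Omega$ we have $|t\pm v|\le C\sqrt\zeta$. The increments of $u$ and $\bar u$ over $[t-v,t+v]$ differ by at most $Cv\zeta^{\kappa/2}$, and the product terms in $S$ differ by at most $C\zeta^{1+\kappa/2}$. The mean value theorem gives
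$$|W[u,u]-W[\bar u,\bar u]|\le C\zeta^{\kappa/2}(1+m\zeta)e^{-cm\zeta}\le Cm^{-\kappa/2}e^{-cm\zeta/2}.$$
After multiplication by $d_m$ and integration over $v$, this changes the density of $Z_m=t\sqrt m$ by a term admissible for $\rho_m$.

From now on let $t>0$; negative $t$ is handled by passing to $-X_i$. Then
\begin{equation}\label{split}
W[\bar u,\bar u]=W[u_+,u_+]+\big(W[u_-,u_+]-W[u_+,u_+]\big)\one_{\{v>t\}} .
\end{equation}

{\it Step 3: the first term of \eqref{split}.} Put $h=m^{-1/2}$, $t=hx$, $v=h^2z$ and $R=1+x+\sqrt z$, so that $j=1/(2h^2)-1$. For fixed $x,z>0$ we regard $h$ as a complex variable. Then $S[u_+,u_+]$ is a polynomial equal to $h^2(2z+x^2)+\OO(|h|^3R^3)$ for $|h|R\le1$. Hence, for a small $c_0\in(0,\delta)$, the function $W[u_+,u_+]$ is analytic and bounded by $Ce^{-z-x^2/2}$ in the disc $|h|\le2c_0R^{-3}$. Its Taylor coefficients are $\pi_k(x,z)e^{-z-x^2/2}$ with polynomials $\pi_k$, where $\pi_0=1$ and $|\pi_k|\le C_kR^{3k}$ by Cauchy's estimate. For $h=m^{-1/2}$, any fixed $L\in\NN$ and all $x,z>0$ we obtain
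\begin{equation}\label{bulk}
\Big|W[u_+,u_+]\one_\Omega-e^{-z-x^2/2}\sum\nolimits_{k<L}h^k\pi_k(x,z)\Big|\le C(hR^3)^Le^{-c(z+x^2)}.
\end{equation}
Indeed, if $hR^3\le c_0$, then $(t,v)\in\Omega$ and this is Cauchy's estimate of the remainder. If $hR^3>c_0$, each term on the left obeys the bound separately. We take $L=\lceil\kappa\rceil$, multiply by the expansion of $d_mh^3$ and integrate over $z>0$. This yields the densities $f_{k,0}'$ on $x>0$ and a further contribution to $\rho_m$.

{\it Step 4: the second term of \eqref{split}.} Now put $h=1/m$, $t=h\xi$, $v=hz$ with $0<\xi<z$, and $R=1+z$. Here $j=1/(2h)-1$, and both $S[u_-,u_+]$ and $S[u_+,u_+]$ equal $2hz+\OO(|h|^2R^2)$. So both functions $W$ are analytic and bounded by $Ce^{-z}$ for $|h|\le2c_0R^{-2}$, and both equal $e^{-z}$ at $h=0$. The argument for \eqref{bulk} gives polynomials $\tilde\pi_i$ with
$$\big(W[u_-,u_+]-W[u_+,u_+]\big)\one_\Omega=e^{-z}\sum\nolimits_{1\le i<L}m^{-i}\tilde\pi_i(\xi,z)+\OO(m^{-L}e^{-cz}).$$
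We multiply by $d_mm^{-2}$ and integrate over $z>\xi$. The resulting part of the density of $\xi=Z_m\sqrt m$ is a sum of terms $m^{-i-1/2}e^{-\xi}\times$ polynomial, $i\ge1$, with an error of $L^1$-norm $\OO(m^{-L-1/2})$. This defines the $\ell_{2i+1,0}$, and for large $L$ the rest belongs to $\tilde\rho_m$. All these terms vanish if $u_+=u_-$.

To find $\tilde\pi_1$, put $D=b_1^+-b_1^-$ and $\sigma=z-\xi$. At the point $t-v=-\sigma/m$ we have $u_--u_+=-D\sigma^2m^{-2}+\OO(m^{-3})$ and $u_-'-u_+'=2D\sigma m^{-1}+\OO(m^{-2})$. Hence $\tilde\pi_1=D(2\sigma-\sigma^2/2)$ and $\int_\xi^\infty\tilde\pi_1e^{-z}dz=De^{-\xi}$. Since $D$ is unchanged on passing to $-X_i$, \eqref{l3} follows.

{\it Step 5: odd $m$.} For $m=2j+1$ the density of $M_m$ is $d_m(1-u(t)^2)^ju'(t)$, with the same formula for $d_m$, and now $d_m\sim\varphi(0)m^{1/2}$. Steps 1--3 apply with $S=u(t)^2$, $\zeta=t^2$, $h=(m^*)^{-1/2}$ and $j=1/(2h^2)$. There is no variable $v$ and no second term in \eqref{split}. At the end we expand the powers of $m^*=m-1$ in powers of $m$. For Remark 2 take $h=m^{-1/2}$ and $j=1/(2h^2)-1/2$ instead.
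\end{proof}

For symmetric densities we need the first terms explicitly. Put
\begin{gather*}
f_1(x)=b_1x|x|\varphi(x),\qquad f_2(x)=\big(\tfrac34x+(\tfrac14+b_2)x^3-\tfrac12b_1^2x^5\big)\varphi(x),\\
Q(x)=\tfrac34b_1x^2+b_3x^4-b_*x^6+\tfrac16b_1^3x^8,\qquad b_*=b_1b_2+\tfrac16b_1^3+\tfrac14b_1,\\
e_m(x)=\begin{cases}2b_1\sgn(x)\big(\varphi(x)-\varphi(0)e^{-\sqrt m|x|}\big),&m\mbox{ even},\\ f_1(x)/2,&m\mbox{ odd}.\end{cases}
\end{gather*}
The function $F_m^\circ=\Phi+m^{-1/2}f_1+m^{-1}f_2$ is the approximation of \citet{Bu97}, who proved $\sup|F_m-F_m^\circ|=\OO(m^{-3/2})$ under the hypothesis of \eqref{old}; see also \citet[Proposition 2.1]{CUB22}.

\begin{corollary}\label{cfix}
Let $p_X$ be symmetric and $D_m=F_m-F_m^\circ-m^{-3/2}e_m$. Then
\begin{align}
|D_m(x)|&\le Cm^{-3/2}\min\{|x|,|x|^{-1}\}+Cm^{-2}&&\mbox{under A(3)},\label{D3}\\
\|D_m(x)&-m^{-3/2}\sgn(x)Q(x)\varphi(x)\|\le Cm^{-2}&&\mbox{under A(4)}.\label{D4}
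\end{align}
\end{corollary}

\begin{proof}
By Step 3, the $f'_{k,\iota}$ on $x>0$ depend on $u_+$ only. We may therefore compute them for a law with $u=u_+$ on both sides of zero, for which no $\ell_{k,\iota}$ occur.

Let $\tilde M_m$ be the median of $u(X_1),\ldots,u(X_m)$, which are uniform on $(-1,1)$. For the uniform law, $W$ in Step 3 is even in $h$, so the terms with odd $k$ vanish. Together with Burnashev's formula this shows that $\sqrt{m^*}\tilde M_m$ has the distribution function $\Phi_m(x)+\OO(m^{-2})$, where $\Phi_m(x)=\Phi(x)+(x^3+3x)\varphi(x)/(4m)$. Thus $Y_m=\sqrt{m^*}\,u^{-1}(\tilde M_m)$ has, for bounded $x$ and with $h=(m^*)^{-1/2}$, the distribution function
\begin{multline*}
\Phi_m(x+b_1x^2h+b_2x^3h^2+b_3x^4h^3)+\OO(h^4)\\
=\Phi(x)+hb_1x^2\varphi(x)+h^2f_2(x)+h^3Q(x)\varphi(x)+\OO(h^4).
\end{multline*}
For odd $m$ we have $Z_m=Y_m$ and $h=m^{-1/2}+m^{-3/2}/2+\OO(m^{-5/2})$. For even $m$, Taylor's formula gives $M_m=u^{-1}(\tilde M_m)-b_1v^2+\OO(v^2(|t|+v))$ on $\Omega$. By \eqref{bulk} and $\int_0^\infty z^2e^{-z}dz=2$, every smooth $\psi$ with compact support satisfies
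$$\EE\psi(Z_m)=\EE\psi(Y_m)-2b_1m^{-3/2}\int\psi'\varphi\,dx+\OO(m^{-2}).$$
Consequently, on $x>0$,
$$f_{1,\iota}'=f_1',\quad f_{2,\iota}'=f_2',\quad f_{3,1}'=(Q\varphi+f_1/2)',\quad f_{3,0}'=((Q+2b_1)\varphi)'.$$
We return to the symmetric density, for which these derivatives are even and $b_1^+-b_1^-=2b_1$. Now \eqref{D4} follows from \eqref{fix} and \eqref{l3}. Under A(3), \eqref{loc} and \eqref{l3} show that $dD_m$ is the sum of a measure with density at most $Cm^{-3/2}e^{-cx^2}$ in modulus and a measure of variation $\OO(m^{-2})$. For $m\ge2$ the function $D_m$ vanishes at $0$ and at $\pm\infty$. Integrating from these points we get \eqref{D3}.
\end{proof}

\section{Transfer Theorem of Any Order from Non-Random to Random Sample Sizes}

Our condition on $N_n$ concerns its probabilities rather than its distribution function.

\smallskip\noindent
{\bf Assumption B:} {\it There are $r,\nu>0$, a sequence $1\le g_n\to\infty$, numbers $c_m$ with an asymptotic expansion $c_m\sim m^{r-1}\sum_{i\ge0}a_im^{-i}$, $a_0=1$, and functions $w_j\in C^\infty[0,\infty)$ such that, for all $i,j\in\NN_0$ and $L\in\NN$,}
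\begin{gather}
|w_j^{(i)}(y)|\le C_{ij}(1+y)^{-r-\nu-i},\label{B1}\\
\sum\nolimits_{m\ge1}\Big|\PP(N_n=m)-c_m\sum\nolimits_{0\le j<L}g_n^{-r-j}w_j(m/g_n)\Big|\le C_Lg_n^{-L}.\label{B2}
\end{gather}

Integrating \eqref{fix} term by term leads to weights $y^{a-1}w_j(y)$, which need not be integrable at zero if $a\le0$. For $a\le r$ and $w$ as in \eqref{B1} we therefore define
$$w^{[a]}(y)=y^{a-1}\Big(w(y)-\sum_{0\le i<-a}\frac{w^{(i)}(0)}{i!}y^i-\frac{w^{(-a)}(0)}{(-a)!}\,y^{-a}\one_{(0,1]}(y)\Big),$$
where the last term is present only if $-a\in\NN_0$. This function is integrable on $(0,\infty)$ and equals $y^{a-1}w(y)$ if $a>0$. For $0\le k<\kappa$ let
$$\phi_{k,\iota}=\sum\nolimits_{0\le i\le k/2}a_if_{k-2i,\iota},\qquad\lambda_{k,\iota}=\sum\nolimits_{0\le i\le k/2}a_i\ell_{k-2i,\iota},$$
let $\phi_k$ and $\lambda_k$ be their averages over $\iota\in\{0,1\}$, and put
\begin{align}
G_k(x)&=\sum\nolimits_{0\le j\le k/2}\int_0^\infty\phi_{k-2j}(xy^\gamma)\,w_j^{[r+j-k/2]}(y)\,dy,\label{Gk}\\
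K_k(x)&=\sum\nolimits_{0\le j\le k/2}\int_0^\infty\lambda_{k-2j}(xy^{\gamma+1/2})\,w_j^{[r+j-k/2]}(y)\,dy.\label{Kk}
\end{align}
Further, let $U_k(x,y)=\phi_k(xy^\gamma)+\lambda_k(xy^{\gamma+1/2})$. Let $I(b)$ be $(0,\infty)$, $(1,\infty)$ or the empty set according as $b>0$, $b=0$ or $b<0$. For integers $0\le i,j<\kappa/2-r$ define
\begin{multline}\label{Vi}
V_i(x)=\lim_{\eta\downarrow0}\Big\{\sum_{m\ge1}e^{-\eta m}m^ic_mF_m(xm^\gamma)\\
-\sum_{0\le k\le2(r+i)}\int_{I(r+i-k/2)}e^{-\eta y}y^{r+i-1-k/2}U_k(x,y)\,dy\Big\},
\end{multline}
\begin{equation}\label{Psi}
\Psi_{j,n}(x)=\sum_{i=0}^j\frac{w_{j-i}^{(i)}(0)}{i!}\Big(V_i(x)+\int_1^{g_n}U_{2r+2i}(x,y)\,\frac{dy}y\Big).
\end{equation}
The integral in \eqref{Psi} is present only if $2r\in\NN$; otherwise $\Psi_{j,n}$ does not depend on $n$. Finally,
\begin{equation}\label{An}
\mathcal A_n(x)=\sum_{0\le k<\kappa}\frac{G_k(x)+K_k(x\sqrt{g_n})}{g_n^{k/2}}+\sum_{0\le j<\kappa/2-r}\frac{\Psi_{j,n}(xg_n^{-\gamma})}{g_n^{r+j}}.
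\end{equation}

\begin{theorem}\label{thT}
Let Assumption B hold, and let $\kappa>0$ and $\gamma\in\RR$. Let $F_m\in\mathcal V$ be any sequence which satisfies \eqref{fix} with some $f_{k,\iota}\in\mathcal F$ and $\ell_{k,\iota}\in\mathcal L$. Then the limits \eqref{Vi} exist in $\mathcal V$, and for all $n$
\begin{equation}\label{transfer}
\Big\|\sum_{m\ge1}\PP(N_n=m)F_m\big(x(m/g_n)^\gamma\big)-\mathcal A_n(x)\Big\|\le Cg_n^{-\kappa/2}\big(1+\one_{\NN_0}(\kappa/2-r)\ln g_n\big).
\end{equation}
If $w_j^{(i)}(0)=0$ for all $i,j$, then all $\Psi_{j,n}$ vanish and the logarithm can be omitted.
\end{theorem}

\noindent{\bf Remarks: 1.} For the sample median, the sum in \eqref{transfer} is $P_n(x)$, by conditioning on $N_n$.

{\bf 2.} The same proof works with the supremum norm in both \eqref{fix} and \eqref{transfer}. So the theorem applies to any statistic with a classical Chebyshev--Edgeworth expansion, for instance to the sample mean under Cram\'er's condition and moment assumptions, see \citet[Chapter VI]{Pe75}.

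\smallskip
The proof rests on an Euler--Maclaurin formula with finite parts. For scalar functions such formulas are classical, see \citet{LN67} and \citet{Si12}, and \citet{MP07} for regularized sums of symbols. We use the method in $\mathcal V$, where the dilation invariance of the norm makes it uniform in $x$. In the rest of this section, $\OO$-terms depending on $x$ refer to the norm of $\mathcal V$.

\begin{lemma}\label{lem}
Let $f\in\mathcal F\cup\mathcal L$, $\beta\in\RR$ and $\tau_b(y)=y^{b-1}f(xy^\beta)\in\mathcal V$. Let $\sum'$ denote summation over the $m\in\NN$ of a fixed parity. Then
$$E_b=\lim_{\eta\downarrow0}\Big\{\sum\nolimits'e^{-\eta m}\tau_b(m)-\frac12\int_{I(b)}e^{-\eta y}\tau_b(y)\,dy\Big\}$$
exists in $\mathcal V$ for each $b\in\RR$. If $w$ satisfies \eqref{B1}, $a\le r$, $L\in\NN$ and $L>-a$, then for $0<\eps\le1$
\begin{multline}\label{EM}
\sum\nolimits'w(\eps m)\tau_a(m)=\frac{\eps^{-a}}2\int_0^\infty f\big(x(y/\eps)^\beta\big)w^{[a]}(y)\,dy\\
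+\sum_{0\le i<L}\frac{w^{(i)}(0)}{i!}\eps^i\Big(E_{a+i}+\frac{\one_{\{a+i=0\}}}2\int_1^{1/\eps}\tau_0(y)\,dy\Big)+\OO(\eps^L).
\end{multline}
\end{lemma}

\begin{proof}
The operator $x\,d/dx$ maps $\mathcal F$ and $\mathcal L$ into themselves. Hence $y\mapsto f(xy^\beta)$ is infinitely differentiable in $\mathcal V$, and each of its derivatives with respect to $\ln y$ has constant norm. It follows that $\|\tau_b^{(l)}(y)\|\le Cy^{b-1-l}$ for $y>0$.

If a $\mathcal V$-valued function $\sigma$ and its first $p$ derivatives have integrable norms on $[1,\infty)$, the Euler--Maclaurin formula with step 2 reads
$$\sum\nolimits'\sigma(m)-\frac12\int_1^\infty\sigma\,dy=\sum_{l<p}\alpha_l\,\sigma^{(l)}(1)+\int_1^\infty B_p(y)\sigma^{(p)}(y)\,dy=:\mathcal D\sigma .$$
Here the $\alpha_l$ are constants and $B_p$ is a bounded periodic function. We take the middle expression as the definition of $\mathcal D$, so that $\mathcal D\tau_b$ makes sense whenever $p>b$.

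Let $\sigma_\eps(y)=w(\eps y)\tau_a(y)$. By \eqref{B1}, $|\partial_y^l[w^{(i)}(\eps y)]|\le Cy^{-l}$ uniformly in $0\le\eps\le1$. Since $\partial_\eps^i\sigma_\eps=w^{(i)}(\eps y)\tau_{a+i}(y)$, we get $\|\partial_y^p\partial_\eps^i\sigma_\eps(y)\|\le Cy^{a+i-1-p}$. For $p>a+L$ the function $\eps\mapsto\mathcal D\sigma_\eps$ thus has $L$ continuous derivatives on $[0,1]$, and
\begin{equation}\label{EM1}
\mathcal D\sigma_\eps=\sum\nolimits_{i<L}\omega_i\eps^i\,\mathcal D\tau_{a+i}+\OO(\eps^L),\qquad\omega_i=w^{(i)}(0)/i!.
\end{equation}
The same bounds with $w(y)=e^{-y}$ show that $\mathcal D(e^{-\eta y}\tau_b)\to\mathcal D\tau_b$ for $p>b$. So $E_b$ exists, and
\begin{equation}\label{EM2}
E_b-\mathcal D\tau_b=-\frac12\int_0^1\tau_b\,dy,\quad0,\quad\frac12\int_1^\infty\tau_b\,dy\qquad\mbox{for }b>0,\ b=0,\ b<0 .
\end{equation}
Next, by the definition of $w^{[a]}$,
\begin{multline*}
\int_1^\infty\sigma_\eps\,dy=\Big(\int_0^\infty-\int_0^1\Big)\eps^{1-a}w^{[a]}(\eps y)f(xy^\beta)\,dy\\
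+\sum_{0\le i<-a}\omega_i\eps^i\int_1^\infty\tau_{a+i}\,dy+\omega_{-a}\eps^{-a}\int_1^{1/\eps}\tau_0\,dy,
\end{multline*}
with the last term only for $-a\in\NN_0$. By Taylor's formula, the integral over $(0,1)$ equals the sum of $\omega_i\eps^i\int_0^1\tau_{a+i}\,dy$ over $0\le i<L$, $i>-a$, up to $\OO(\eps^L)$. Adding half of the last display to \eqref{EM1} and using \eqref{EM2}, we arrive at \eqref{EM}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thT}]
Put $\eps=1/g_n$, fix an integer $L>\kappa$, and replace $x$ by $xg_n^\gamma$, which does not change norms. Since $\sup_m\|F_m\|<\infty$, condition \eqref{B2} turns the sum in \eqref{transfer} into
\begin{equation}\label{T1}
\sum\nolimits_{j<L}\eps^{r+j}\sum\nolimits_{m\ge1}w_j(\eps m)\,c_mF_m(xm^\gamma)+\OO(\eps^L).
\end{equation}
Let $d=\kappa/2-r$. Multiplying \eqref{fix} by the expansion of $c_m$, we get
\begin{equation}\label{T2}
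c_mF_m(xm^\gamma)=\sum_{0\le k<\kappa}m^{r-1-k/2}\big(\phi_{k,\iota}(xm^\gamma)+\lambda_{k,\iota}(xm^{\gamma+1/2})\big)+R_m(x)
\end{equation}
with $\|R_m\|\le Cm^{-d-1}$. The remainders $R_m$ contribute to the expansion. Namely,
\begin{equation}\label{T3}
\sum_{m\ge1}w_j(\eps m)R_m=\sum_{0\le i<d}\frac{w_j^{(i)}(0)}{i!}\eps^i\sum_{m\ge1}m^iR_m+\OO\big(\eps^d(1+\one_{\NN_0}(d)\ln g_n)\big).
\end{equation}
To see this, note that the series on the right converge in $\mathcal V$ and that the error is at most
$$C\sum\nolimits_{m\ge1}m^{-d-1}\Big|w_j(\eps m)-\sum\nolimits_{0\le i<d}w_j^{(i)}(0)(\eps m)^i/i!\Big|.$$
The part $m>1/\eps$ is $\OO(\eps^d)$, term by term, by \eqref{B1}. For $m\le1/\eps$ the modulus is at most $C(\eps m)^{i_0}$, where $i_0$ is the least element of $\NN_0$ with $i_0\ge d$. This part is $\OO(\eps^d)$ if $i_0>d$ and $\OO(\eps^d(1+\ln g_n))$ if $i_0=d$. If $w_j^{(i_0)}(0)=0$, we may use $i_0+1$ in place of $i_0$, and no logarithm appears.

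To the other terms of \eqref{T2} we apply Lemma~\ref{lem} with $a=r-k/2$, for both parities. We take $\beta=\gamma$ for $f=\phi_{k,\iota}$ and $\beta=\gamma+1/2$ for $f=\lambda_{k,\iota}$. Then we insert the results and \eqref{T3} into \eqref{T1}.

The first terms on the right of \eqref{EM} acquire the factor $\eps^{j+k/2}$. Those with $k+2j=l<\kappa$ add up to $\eps^{l/2}\big(G_l(xg_n^\gamma)+K_l(xg_n^{\gamma+1/2})\big)$, and the others are $\OO(\eps^{\kappa/2})$.

All remaining terms carry a factor $\eps^{r+j+i}w_j^{(i)}(0)/i!$. Let $i+j<d$. By \eqref{T2} and dominated convergence, $\sum_mm^iR_m$ and the limits $E_{r+i-k/2}$ add up to \eqref{Vi}, which therefore exists in $\mathcal V$. The integrals of $\tau_0$ occur for $k=2r+2i$ and add up to the integral in \eqref{Psi}. This gives the second sum in \eqref{An}. Terms with $i+j\ge d$ have norm $\OO(\eps^{r+j+i}(1+\ln g_n))$. This is within the bound \eqref{transfer}, because $i+j=d$ is possible only for $d\in\NN_0$. If all $w_j^{(i)}(0)$ are zero, all terms of this paragraph vanish.
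\end{proof}

\section{Negative Binomial Sample Size and Student's Distribution as Limit}

Let $r>0$, $n\ge2$, $q=1-1/n$, $g_n=\EE N_n=r(n-1)+1$ and
\begin{equation}\label{NB}
\PP(N_n=m)=\frac{c_m}{\Gamma(r)}\,n^{-r}q^{m-1},\qquad c_m=\frac{\Gamma(m+r-1)}{\Gamma(m)},\quad m\in\NN .
\end{equation}

\begin{proposition}\label{pNB}
The sample size \eqref{NB} satisfies Assumption B. Each $w_j$ is a polynomial times $e^{-ry}$, and
$$a_1=\frac{(r-1)(r-2)}2,\qquad w_0(y)=\frac{r^re^{-ry}}{\Gamma(r)},\qquad w_1(y)=r(2-r)\Big(1-\frac y2\Big)w_0(y).$$
\end{proposition}

\begin{proof}
The expansion of $c_m$ follows from Stirling's series. With $\eps=1/g_n$ we have $1/n=r\eps/(1+(r-1)\eps)$. Hence $\PP(N_n=m)=c_m\eps^rw(\eps m,\eps)$, where
$$w(y,\eps)=\frac{r^r}{\Gamma(r)}\,\frac{(1+(r-1)\eps)^{1-r}}{1-\eps}\exp\Big(-\frac y\eps\ln\frac{1+(r-1)\eps}{1-\eps}\Big).$$
In a disc $|\eps|\le\eps_0$ which does not depend on $y\ge0$, this function is analytic and bounded by $Ce^{-ry/2}$. Let $w_j(y)$ be its Taylor coefficients. By Cauchy's estimate, the left side of \eqref{B2} is at most $C\eps^{r+L}\sum_mm^{r-1}e^{-r\eps m/2}\le C\eps^L$ for large $n$. The finitely many other $n$ are absorbed in the constant.
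\end{proof}

Propositions \ref{pfix} and \ref{pNB} supply the hypotheses of Theorem~\ref{thT}, and we obtain our main result.

\begin{theorem}\label{thNB}
Let $r>0$, $\kappa>0$ and $\gamma\in\RR$. Suppose that Assumption A($\kappa$) holds and that $N_n$ has the distribution \eqref{NB}. Then the distribution function $P_n$ of the statistic $T_n$ in \eqref{stat} and the function $\mathcal A_n$ in \eqref{An} satisfy, for all $n\ge2$,
$$\|P_n-\mathcal A_n\|\le C\begin{cases}n^{-\kappa/2},&\kappa/2-r\notin\NN_0,\\ n^{-\kappa/2}\ln n,&\kappa/2-r\in\NN_0.\end{cases}$$
\end{theorem}

\noindent{\bf Remarks: 1.} The limit is $G_0(x)=\int_0^\infty\Phi(xy^\gamma)\,dH(y)$ with $dH(y)=y^{r-1}w_0(y)\,dy$. For $\gamma=1/2$ this is Student's distribution $S_{2r}$ with $2r$ degrees of freedom, whose density we denote by $s_{2r}$. For $\gamma=0$ it is normal, and for $\gamma=-1/2$ it is a generalized Laplace law.

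{\bf 2.} By Remark 2 after Proposition~\ref{pfix}, the theorem also covers the statistic $2p_0\sqrt{g_n}(M_{N_n}-\theta)$ with non-random scaling. The same is true of Theorem~\ref{thP}.

\smallskip
For the rest of this section let $\gamma=1/2$ and let $p_X$ be symmetric. Put
\begin{equation}\label{Ji}
J_i(x)=\int_0^\infty y^{i+1/2}\varphi(x\sqrt y)\,dH(y).
\end{equation}
For the present $H$ and $i>-r-1/2$,
$$J_i(x)=\frac{r^r\,\Gamma(r+i+1/2)}{\sqrt{2\pi}\,\Gamma(r)}\,\Big(r+\frac{x^2}2\Big)^{-r-i-1/2},\qquad J_0=s_{2r}.$$
The first correction to the density of $H$ is
\begin{equation}\label{chi}
a_1y^{r-2}w_0+y^{r-1}w_1=\frac{2-r}2\Big(2r-ry-\frac{r-1}y\Big)H'(y)=\chi'(y),
\end{equation}
where $\chi(y)=(2-r)(y-1)H'(y)/2$. From \eqref{Gk} we find $G_1=b_1x|x|s_{2r}$ for $r>1/2$. For $r>1$, integration by parts gives $\int_0^\infty\Phi(x\sqrt y)\,d\chi(y)=(2-r)x(J_{-1}-J_0)/4$, and hence $G_2=A_{2;r}s_{2r}$ with
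$$A_{2;r}(x)=\frac{(5-r)x^3+(5r+2)x}{4(2r-1)}+\Big(\frac14+b_2\Big)x^3-\frac{(2r+1)b_1^2x^5}{2(2r+x^2)} .$$
So the approximation in \eqref{old}, namely
\begin{equation}\label{S2}
S_{2r;2}(x;n)=S_{2r}(x)+s_{2r}(x)\Big(\frac{b_1x|x|}{\sqrt{g_n}}\one_{\{r>1/2\}}+\frac{A_{2;r}(x)}{g_n}\one_{\{r>1\}}\Big),
\end{equation}
consists of the terms $g_n^{-k/2}G_k$ of \eqref{An} with $k<\min\{2r,3\}$. To write down the next terms, let
\begin{multline}\label{Bn}
\mathcal B_n(x)=\sgn(x)\Big\{b_1J_{-2}(x)-b_1J_{-2}\big((2|x|\sqrt{g_n})^{1/2}\big)+b_1x^2J_{-1}(x)\\
+b_3x^4J_0(x)-b_*x^6J_1(x)+\tfrac16b_1^3x^8J_2(x)\Big\}.
\end{multline}

\begin{corollary}\label{corNB}
Let $p_X$ be symmetric and $\gamma=1/2$.

{\rm(i)} If $r=1$ and A(3) holds, then
$$\sup_{x>0}\Big|P_n(x)-S_2(x)-s_2(x)\Big(\frac{b_1x^2}{\sqrt n}+\frac{A_{2;1}(x)}n\Big)-\frac1n\Psi\Big(\frac x{\sqrt n}\Big)\Big|\le\frac C{n^{3/2}},$$
where
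$$\Psi(t)=\frac1{2t^2}-\frac{b_1}t-\frac54-b_2+\frac32b_1^2-\sum\nolimits_{m\ge1}\PP(Z_m>t\sqrt m).$$
For $x<0$ one has $P_n(x)=1-P_n(-x)$.

{\rm(ii)} If $r>3/2$ and A(4) holds, then
$$\big\|P_n-S_{2r;2}(\cdot\,;n)-g_n^{-3/2}A_{3,n}\big\|\le Cn^{-\min\{r,2\}}(1+\one_{\{r=2\}}\ln n),$$
where $A_{3,n}=\mathcal B_n+\frac{2-r}2\,b_1x|x|\big(2rJ_0-rJ_1-(r-1)J_{-1}\big)$.
\end{corollary}

\noindent{\bf Remark:} If $p_1\ne0$, as for Laplace or triangular observations, the continuous functions $A_{3,n}$ converge pointwise to a function with a jump at zero. So no subsequence converges uniformly. Consequently no third term $g_n^{-3/2}A(x)$ with $A$ independent of $n$ gives a uniform error $o(n^{-3/2})$, and the terms $K_k(x\sqrt{g_n})$ cannot be avoided.

\begin{proof}[Proof of Corollary \ref{corNB}]
(i) We use Theorem~\ref{thNB} with $\kappa=3$. Here $c_m=1$, $g_n=n$, $w_0(0)=1$, $\phi_k=f_k$ for $k=1,2$, and $\lambda_k=0$ for $k\le2$. Compared with the case $r>1$, the function $G_2$ contains the subtracted term of $w_0^{[0]}$ and the boundary term $-\Phi(0)\chi(0)=1/4$:
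$$G_2(x)=A_{2;1}(x)s_2(x)+\frac14-\int_0^1f_2(x\sqrt y)\,\frac{dy}y .$$
Let $t=x/\sqrt n>0$. In \eqref{Vi} we write $F_m=1-(1-F_m)$ and $\Phi=1-(1-\Phi)$, and use
$$\sum_{m\ge1}e^{-\eta m}-\frac1\eta\to-\frac12,\quad\int_0^\infty(1-\Phi(t\sqrt y))\,dy=\frac1{2t^2},\quad\int_0^\infty\frac{f_1(t\sqrt y)}{\sqrt y}\,dy=\frac{b_1}t .$$
This gives
$$\Psi_{0,n}(t)=-\frac12+\frac1{2t^2}-\frac{b_1}t-\sum_{m\ge1}\PP(Z_m>t\sqrt m)-\int_1^\infty f_2(x\sqrt y)\,\frac{dy}y,$$
where the series converges geometrically by Hoeffding's inequality. It remains to note that $\int_0^\infty f_2(x\sqrt y)\,dy/y=1+b_2-3b_1^2/2$.

(ii) We take $\kappa=4$. The second sum in \eqref{An} is $\OO(n^{-r})$ for $r<2$ and empty otherwise. By \eqref{D4}, the parity average of $f_{3,\iota}(x)+\ell_{3,\iota}(\xi)$, for $x$ and $\xi$ of the same sign, is
$$\sgn(x)\big\{(Q(x)+b_1x^2/4+b_1)\varphi(x)-b_1\varphi(0)e^{-|\xi|}\big\}.$$
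Replacing $(x,\xi)$ by $(x\sqrt y,xy\sqrt{g_n})$ and integrating against $y^{-3/2}dH(y)$, we get $\mathcal B_n(x)$. The rest of $G_3(x)+K_3(x\sqrt{g_n})$ is $\int_0^\infty y^{-1/2}f_1(x\sqrt y)\chi'(y)\,dy$, which we evaluate by \eqref{chi}.
\end{proof}

Unlike $G_k$ and $K_k$, the functions $\Psi_{j,n}$ depend on the whole parent distribution. The next theorem shows that this is necessary, and it settles the case $r=3/2$ of \eqref{old}.

\begin{theorem}\label{thS}
Let $p_X$ be symmetric, let A(3) hold, and let $\gamma=1/2$.

{\rm(i)} For every $r>0$ there are two symmetric densities, both equal to $p_X$ near zero, whose distribution functions $P_n$ differ by at least $cn^{-r}$ in the supremum norm. Hence no approximation which uses $p_X$ only in an arbitrarily small neighborhood of zero has error $o(n^{-r})$ for all such densities.

{\rm(ii)} For $r=3/2$ the error in \eqref{old} satisfies
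$$\Delta_n=\frac{|p_1|}{4\sqrt2\,\pi p_0^2}\,\frac{\ln n}{n^{3/2}}+\OO(n^{-3/2}).$$
Thus the logarithm in \eqref{old} can be removed if and only if $p_1=0$.
\end{theorem}

\begin{proof}
(i) Choose $\delta>0$ with $F_X(\delta)<1$. We keep $p_X$ on $[-\delta,\delta]$ and spread the remaining mass uniformly over $\delta<|x|<2\delta$ for the first density, and over $2\delta<|x|<3\delta$ for the second. The event $T_n>4p_0\delta\sqrt{g_n}$ has probability zero in the first case. In the second case its probability is at least $\PP(N_n=2)(1-F_X(\delta))^2\ge cn^{-r}$.

(ii) We write $F_m=F_m^\circ+D_m+m^{-3/2}e_m$ and mix the three parts separately. At $x=0$ the error is $\OO(n^{-3/2})$, so by symmetry we may assume $t=x/\sqrt{g_n}>0$.

Theorem~\ref{thT} applies to the sequence $F_m^\circ$ with $\kappa=4$, $\phi_3=a_1f_1$ and $\lambda_k=0$. The integral in \eqref{Psi} is then bounded by $2|a_1|\int_0^\infty|f_1(z)|\,dz/z<\infty$. So the mixture of the $F_m^\circ$ is $S_{2r;2}(x;n)+\OO(n^{-3/2})$, uniformly in $x$.

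Since $\PP(N_n=m)\le Cn^{-3/2}m^{1/2}$, inequality \eqref{D3} shows that the $D_m$, together with the terms $m^{-3/2}e_m$ for odd $m$, contribute at most
$$Cn^{-3/2}\sum\nolimits_{m\ge1}\big(m^{-1}\min\{t\sqrt m,(t\sqrt m)^{-1}\}+m^{-3/2}\big)\le Cn^{-3/2}.$$
The last bound is uniform in $t$, as one sees by splitting the sum at $m=t^{-2}$.

Because $c_m=m^{1/2}(1+\OO(1/m))$, the terms $m^{-3/2}e_m$ for even $m$ contribute, up to $\OO(n^{-3/2})$,
$$\frac{2b_1\varphi(0)}{\Gamma(3/2)\,q\,n^{3/2}}\sum_{m\ \mathrm{even}}\frac{q^m}m\big(e^{-mt^2/2}-e^{-mt}\big)=\frac{\sqrt2\,b_1}{\pi q\,n^{3/2}}\ln\frac{1-q^2e^{-2t}}{1-q^2e^{-t^2}} .$$
For $t\ge1$ the logarithm is bounded. For $t\le1$ it equals $\ln\big((t+1/n)/(t^2+1/n)\big)+\OO(1)$. This ratio lies between $1$ and $1+\sqrt n/2$, and it exceeds $\sqrt n/2$ at $t=n^{-1/2}$. So the supremum of the modulus of the logarithm is $\frac12\ln n+\OO(1)$. The claim follows since $b_1=p_1/(4p_0^2)$.
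\end{proof}

\section{Pareto Type Sample Size and Laplace Distribution as Limit}

Let $s>0$, $g_n=n$, and let $N_n$ be the maximum of $n$ independent discrete Pareto variables, so that
\begin{equation}\label{Par}
\PP(N_n\le m)=\big(m/(s+m)\big)^n,\qquad m\in\NN_0 .
\end{equation}

\begin{proposition}\label{pP}
The sample size \eqref{Par} satisfies Assumption B with $r=\nu=1$ and $c_m=1$. All $w_j^{(i)}(0)$ vanish, and
$$w_0(y)=\frac s{y^2}e^{-s/y},\qquad w_1(y)=\frac{s-1}2\,w_0'(y)=\frac{s-1}2\Big(\frac s{y^2}-\frac2y\Big)w_0(y).$$
\end{proposition}

\begin{proof}
Let $m\ge2$, $y=m/n$ and $z=1/m$. Then $\PP(N_n=m)=e^{-\mu_0(z)/y}-e^{-\mu_1(z)/y}$, where
$$\mu_0(z)=\frac{\ln(1+sz)}z,\qquad\mu_1(z)=\frac1z\ln\Big(1+\frac{sz}{1-z}\Big).$$
Both functions equal $s$ at zero. In some disc $|z|\le z_0<1$ they are analytic with real part at least $s/2$. There the difference of the exponentials is bounded by $Cy^{-1}e^{-s/(2y)}$, and it vanishes at $z=0$. Its Taylor coefficient at $z^{j+1}$ has the form $y^{-1}\Pi_j(1/y)e^{-s/y}$ with a polynomial $\Pi_j$.

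As $z=1/(ny)$, we put $w_j(y)=y^{-j-2}\Pi_j(1/y)e^{-s/y}$. These functions satisfy \eqref{B1} and vanish at zero with all derivatives. By Cauchy's estimate, the terms with $m\ge2/z_0$ in \eqref{B2} add up to at most
$$Cn^{-L-1}\sum\nolimits_{m\ge1}(m/n)^{-L-2}e^{-sn/(2m)}\le Cn^{-L}.$$
The finitely many other terms are exponentially small in $n$. The formulas for $w_0$ and $w_1$ follow from $\mu_0=s-s^2z/2+\OO(z^2)$ and $\mu_1-\mu_0=sz+s(1-s)z^2+\OO(z^3)$.
\end{proof}

Propositions \ref{pfix} and \ref{pP} and the last assertion of Theorem~\ref{thT} give the following.

\begin{theorem}\label{thP}
Let $s>0$, $\kappa>0$ and $\gamma\in\RR$. Suppose that Assumption A($\kappa$) holds and that $N_n$ has the distribution \eqref{Par}. Then, with $G_k$ and $K_k$ from \eqref{Gk} and \eqref{Kk}, for all $n\in\NN$
$$\Big\|P_n(x)-\sum\nolimits_{0\le k<\kappa}n^{-k/2}\big(G_k(x)+K_k(x\sqrt n)\big)\Big\|\le Cn^{-\kappa/2}.$$
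\end{theorem}

\noindent{\bf Remark:} Let $\gamma=1/2$, $H(y)=e^{-s/y}$ and $\omega=\sqrt{2s}\,|x|$. Then $G_0$ is the Laplace law with density $J_0=\sqrt{s/2}\,e^{-\omega}$. The integrals \eqref{Ji} satisfy $J_i'=-xJ_{i+1}$ and vanish at infinity, so that
$$\frac{J_{-2}}{J_0}=\frac{3+3\omega+\omega^2}{4s^2},\quad\frac{J_{-1}}{J_0}=\frac{1+\omega}{2s},\quad\frac{J_1}{J_0}=\frac{2s}\omega,\quad\frac{J_2}{J_0}=\frac{4s^2(1+\omega)}{\omega^3}.$$
For symmetric $p_X$ with A(4), the computations of Section 4 with $\chi'=w_1$ yield, in total variation,
\begin{multline*}
P_n=G_0+\frac{b_1x|x|J_0}{\sqrt n}+\frac1n\Big(\frac{4-s}4xJ_{-1}+\Big(\frac14+b_2\Big)x^3J_0-\frac{b_1^2}2x^5J_1\Big)\\
+\frac1{n^{3/2}}\Big(\mathcal B_n+\frac{s-1}2\,b_1x|x|\,(sJ_{-2}-2J_{-1})\Big)+\OO(n^{-2}).
\end{multline*}
The first line is the approximation of \citet[Theorem 5.3]{CUB22}.

\section{Cornish--Fisher Expansions for Quantiles of $M_{N_n}$}

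Let $\gamma=1/2$ and fix $\alpha\in(0,1)$, $\alpha\ne1/2$. Let $x_\alpha$ and $u_\alpha\ne0$ be the $\alpha$-quantiles of $P_n$ and $G_0$. With the sign of $u_\alpha$ in place of $\pm$, put
$$\mathcal G(x,h)=\sum\nolimits_{0\le k<\kappa}h^k\big(G_k(x)+K_k(\pm\infty)\big).$$
In cases (ii) and (iii) below, differentiation under the integral in \eqref{Gk} shows that $\mathcal G$ is infinitely differentiable near $(u_\alpha,0)$. Since $G_0'(u_\alpha)>0$, the equation $\mathcal G(x,h)=\alpha$ has a smooth solution $x(h)$ with $x(0)=u_\alpha$. Let $\beta_k$ be its Taylor coefficients at $h=0$.

\begin{corollary}
Let Assumption A($\kappa$) hold, and let $n\to\infty$.

{\rm(i)} For the sample size \eqref{NB}, the equation $\mathcal A_n(x)=\alpha$ is solvable for large $n$. The distance of each solution from $x_\alpha$ obeys the bound of Theorem~\ref{thNB}, with a constant depending on $\alpha$.

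{\rm(ii)} For the sample size \eqref{Par},
$$x_\alpha=u_\alpha+\sum\nolimits_{1\le k<\kappa}\beta_kn^{-k/2}+\OO(n^{-\kappa/2}).$$

{\rm(iii)} For the sample size \eqref{NB} with $3/2<r<5/2$, symmetric $p_X$ and $\kappa=4$,
$$x_\alpha=u_\alpha+\sum_{k=1}^3\frac{\beta_k}{g_n^{k/2}}+\Big(\frac{b_1r^r\,\Gamma(r-3/2)\sgn(u_\alpha)|u_\alpha|^{3/2-r}}{\sqrt{2\pi}\,\Gamma(r)\,s_{2r}(u_\alpha)}+o(1)\Big)g_n^{-(2r+3)/4}.$$
\end{corollary}

Thus a corner of the density produces a power of $n$ which does not occur in classical Cornish--Fisher expansions, for example $n^{-7/4}$ if $r=2$.

\begin{proof}
The functions $P_n$ and $\mathcal A_n$ are continuous for $x\ne0$ and converge uniformly to the continuous, strictly increasing function $G_0$. Hence, for large $n$, $P_n(x_\alpha)=\alpha$ and the equation $\mathcal A_n(\hat x)=\alpha$ has solutions. All of them, and also $x_\alpha$, tend to $u_\alpha$.

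(i) By Step 5 in Section 2, the density of $Z_m$ tends to $\varphi$ uniformly on compact sets along odd $m$. The probability that $N_n$ is odd and lies in $[g_n,2g_n]$ stays bounded away from zero. So the density of $P_n$ is at least $c$ near $u_\alpha$, and
$$c\,|\hat x-x_\alpha|\le|P_n(\hat x)-P_n(x_\alpha)|=|P_n(\hat x)-\mathcal A_n(\hat x)|\le\|P_n-\mathcal A_n\| .$$

(ii) We have $|\lambda_k(\xi)-\lambda_k(\pm\infty)|\le C_L|\xi|^{-L}$ for $\pm\xi>0$ and every $L$, and the $w_j$ vanish to infinite order at zero. Therefore $K_k(x\sqrt n)-K_k(\pm\infty)$ decreases faster than any power of $n$ near $u_\alpha$. Theorem~\ref{thP} gives $\mathcal G(x_\alpha,n^{-1/2})=\alpha+\OO(n^{-\kappa/2})$, whence $x_\alpha=x(n^{-1/2})+\OO(n^{-\kappa/2})$.

(iii) By \eqref{l3} and \eqref{Kk},
$$K_3(x\sqrt{g_n})-K_3(\pm\infty)=\mp\frac{b_1r^r\,\Gamma(r-3/2)}{\sqrt{2\pi}\,\Gamma(r)}\big(r+|x|\sqrt{g_n}\big)^{3/2-r}$$
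near $u_\alpha$. By Corollary~\ref{corNB}(ii), the difference $P_n(x)-\mathcal G(x,g_n^{-1/2})$ is $g_n^{-3/2}$ times this expression, up to $\OO(n^{-\min\{r,2\}}\ln n)$. For $3/2<r<5/2$ this error is $o(n^{-(2r+3)/4})$. We put $x=x_\alpha$ and apply the mean value theorem to $\mathcal G(\cdot,g_n^{-1/2})$ between $x_\alpha$ and $x(g_n^{-1/2})$, where its derivative tends to $s_{2r}(u_\alpha)$.
\end{proof}

\end{document}
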